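# On the complexity of the cubic Newton method for polynomials with unbounded sublevel sets

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x),\tag{1.1}$$

in which $f$ is a polynomial that is bounded below and need not be convex. The goal is an $\varepsilon$-stationary point, meaning a point $x$ with $\|\nabla f(x)\|\le\varepsilon$.

When the Hessian is Lipschitz continuous, the cubic Newton method of Nesterov and Polyak (2006) and its adaptive version (Cartis et al., 2011) find such a point in $\mathcal O(\varepsilon^{-3/2})$ iterations. The exponent is sharp on that class (Cartis et al., 2010; Carmon et al., 2020). However, no polynomial of degree four or more has a Lipschitz Hessian on $\mathbb R^n$. Goyens and Grapiglia (2025) recover the exponent $3/2$ for every $\mathcal C^3$ function whose initial sublevel set is bounded. Fang et al. (2026) recover it without boundedness when $\|\mathrm D^3f\|\le L_0+L_1\|\nabla f\|$. Neither result covers all polynomials that are bounded below.

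The negative results that we know do not settle this case either. Varner and Patel (2024) assemble functions from special building blocks so that cubic regularization needs exponentially many evaluations between accepted steps. Jarre (2013) shows that descent methods can need a number of steps exponential in $n$ to follow a polynomial valley. His sublevel sets are bounded, so this affects the constant in the complexity bound and not the exponent of $\varepsilon$ (Cartis et al., 2013). Nonconvergence on a polynomial is known for the BFGS method (Dai, 2013).

In this work, we show that the boundedness assumption of Goyens and Grapiglia (2025) cannot be dropped, even for sums of squares of degree four. What happens without it depends on how steps are accepted. The classical *value tests* use only the value of $f$ at the trial point. The *gradient test* of Goyens and Grapiglia also uses the gradient there. We assume throughout that the regularization parameter is kept above some $\sigma_{\min}>0$. The lower bounds in the first two items hold for exact and inexact steps alike, from an open set of initial points that depends on the parameters of the method.

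1. **With value tests, the method may never terminate** (Theorem 3.4). On
$$f(u,y)=\tfrac12y^2+\tfrac12(u^3y-u^2)^2,\tag{1.2}$$
every step is accepted and $f(x_k)\to\min f$, but $\|\nabla f(x_k)\|$ stays bounded away from zero. On a sextic in four variables, $\|\nabla f(x_k)\|\to\infty$. On quartics, the complexity exponent can be exponentially large in $n$.

2. **With the gradient test, the worst-case exponent in even degree $d\ge4$ is at least $d/2$** (Theorem 3.5). For each $n\ge5$, we give a polynomial of degree $d$ in $n$ variables that requires $\Omega(\varepsilon^{-q})$ iterations, where $q=\frac d2-\frac{d+2}{2^{n-2}+2}$. A quartic in six variables already gives $q=5/3$. If inexact steps are chosen unfavorably, this test alone does not ensure termination either (Proposition 3.6).

3. **With both tests, the worst-case exponent in even degree $d\ge4$, over all dimensions, is exactly $d/2$** (Theorem 3.7).

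Each example is one explicit polynomial that does not depend on $\varepsilon$. The main construction starts from the classical polynomial $y^2+(uy-1)^2$. It adds a chain of quadratic equations, a familiar device for producing large Łojasiewicz exponents (see Kollár, 1999).

## 2 The cubic Newton method and its acceptance tests

For a point $x$, a step $s$ and a parameter $\sigma>0$, write $x^+=x+s$ and

$$T_x(s)=f(x)+\langle\nabla f(x),s\rangle+\tfrac12\langle\nabla^2f(x)s,s\rangle,\qquad m_{x,\sigma}(s)=T_x(s)+\tfrac\sigma6\|s\|^3.$$

We use the inexactness conditions of Goyens and Grapiglia (2025), and call $s$ *admissible* for $(x,\sigma)$ if

$$m_{x,\sigma}(s)\le f(x)\quad\text{and}\quad\|\nabla m_{x,\sigma}(s)\|\le\tfrac\sigma4\|s\|^2.\tag{2.1}$$

Every global minimizer of the model is admissible. Since $\nabla m_{x,\sigma}(s)=\nabla T_x(s)+\frac\sigma2\|s\|s$, admissible steps satisfy

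$$f(x)-T_x(s)\ge\tfrac\sigma6\|s\|^3\quad\text{and}\quad\|\nabla T_x(s)\|\le\tfrac34\sigma\|s\|^2.\tag{2.2}$$

The gradient test, of a type used by Grapiglia and Nesterov (2017), is

$$f(x)-f(x^+)\ge\frac1{12\sqrt\sigma}\|\nabla f(x^+)\|^{3/2}.\tag{2.3}$$

We consider three value tests, the last with a parameter $\eta\in(0,1)$:

$$f(x)-f(x^+)\ge\tfrac\sigma{12}\|s\|^3,\tag{2.4}$$

$$f(x^+)\le m_{x,\sigma}(s),\tag{2.5}$$

$$f(x)-f(x^+)\ge\eta\,\big(f(x)-T_x(s)\big).\tag{2.6}$$

Condition (2.5) is that of Nesterov and Polyak (2006), and it makes the step very successful in the sense of Cartis et al. (2011). Condition (2.6) is the ratio test of Birgin et al. (2017).

**Algorithm 1** Adaptive cubic Newton method with a given acceptance test

> **Step 0.** Choose $\varepsilon>0$, $\sigma_0\ge\sigma_{\min}>0$ and $x_0\in\mathbb R^n$. Set $k=0$.
>
> **Step 1.** Stop if $\|\nabla f(x_k)\|\le\varepsilon$.
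>
> **Step 2.** For $i=0,1,\dots$, set $\sigma=2^i\sigma_k$ and compute a step $s$ admissible for $(x_k,\sigma)$, until $s$ passes the acceptance test. Let $i_k$ be the last index.
>
> **Step 3.** Set $x_{k+1}=x_k+s$ and $\sigma_{k+1}=\max(\sigma_{\min},\sigma/2)$. Increase $k$ by one and return to Step 1.

With the test (2.3), this is the algorithm of Goyens and Grapiglia (2025).

## 3 Nonconvergence and complexity analysis

We begin with a family of polynomials that have a curved valley going to infinity. Along the valley the slope vanishes, while the walls become steeper. A step along the tangent misses the valley floor slightly. This costs little in function value but creates a large gradient.

For integers $N\ge0$ and $a\ge b\ge0$, let $x=(u,y,z_1,\dots,z_N)$, put $z_0=1$, and define

$$f_{N,a,b}(x)=\tfrac12y^2+\tfrac12u^{2a}(uy-z_N)^2+\tfrac12u^{2b}\sum_{j=1}^N(z_j^2-uz_{j-1})^2.\tag{3.1}$$

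This polynomial has degree $2a+4$ in $N+2$ variables, and (1.2) is $f_{0,2,0}$.

**A1.** *We have $f=f_{N,a,b}$, where (I) $a=b$ and $N\ge3$, or (II) $(N,a,b)=(2,1,0)$, or (III) $(N,a,b)=(0,2,0)$.*

In each case $\min f=f(0)=0$. We set $\theta=2^{-N}$, and we let $\nu$ equal $3\theta$, $1/4$ and $0$ in cases I, II and III respectively. In all cases $\nu<1/2$ and $a-b-\theta\le1$.

For $u>0$, let $\omega(u)=(1+u^{-2a-2})^{1/2}$. Completing the square in $y$ gives $f=\phi+\frac12\|c\|^2$, where $c=(c_0,\dots,c_N)$ and

$$\phi=\frac{z_N^2}{2u^2\omega^2},\qquad c_0=u^a\Big(\omega uy-\frac{z_N}\omega\Big),\qquad c_j=u^b(z_j^2-uz_{j-1})\quad(j\ge1).$$

The map $c$ vanishes on the curve

$$\xi(u)=\big(u,\ u^{-\theta}\omega^{-2},\ u^{1-2^{-1}},\dots,u^{1-2^{-N}}\big).$$

We associate with $u$ the quantities

$$\tau=\xi'(u),\qquad\gamma=-\frac{\mathrm d}{\mathrm du}\phi(\xi(u)),\qquad G=u^{-1-\theta},\qquad\mu=u^b.$$

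The coordinates of a vector $w$ are written $(w_u,w_y,w_1,\dots,w_N)$, with the convention $w_0=0$. Let $\|w\|_u$ be the Euclidean norm of $w$ after $w_y$ is multiplied by $u^{a-b}$. For $u\ge1$ we have $\|w\|\le\|w\|_u$, with equality in case I. For a multilinear map, $\|\cdot\|_u$ denotes the operator norm with arguments measured in $\|\cdot\|_u$. Finally, let

$$\mathcal B=\{x':\|x'-\xi(u)\|_u\le1\}.$$

We write $X\lesssim Y$ or $X=\mathcal O(Y)$ for bounds that hold for large $u$, with a constant depending only on $f$ and $\sigma_{\min}$. The notation $o(\cdot)$ refers to $u\to\infty$.

The functions $\omega^{\pm1}$ are analytic in $1/u$ near $0$, where they equal $1$. Their expansions can therefore be differentiated term by term, and we obtain

$$\|\tau\|=1+o(1),\qquad\|\tau\|_u\lesssim1,\qquad\gamma=(\theta+o(1))\,u^{-1-2\theta},\qquad G^2\lesssim\gamma/u.\tag{3.2}$$

**Lemma 3.1** (Shape of the valley)**.** *Under A1, the following hold for large $u$.*

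*(a) On $\mathcal B$, we have $\|\nabla\phi\|\lesssim G$, $\|\mathrm D^2\phi\|_u\lesssim G$, $\|\mathrm D^2c\|_u\lesssim\mu$, $\|\mathrm D^3f\|_u\lesssim\mu^2u$ and $\|\mathrm D^4f\|_u\lesssim\mu^2$.*

*(b) For $x'\in\mathcal B$, the map $\mathrm Dc(x')$ is a bijection from $\{w:w_u=0\}$ to $\mathbb R^{N+1}$. On this subspace, $\mu\|w\|_u\lesssim\|\mathrm Dc(x')w\|$.*

*(c) There is a vector $v$ with $\|v\|_u=1$, $\|v\|=u^{b-a}$ and $\big|\mathrm D^3f(\xi(u))[\tau,\tau,v]\big|\gtrsim\mu^2u^{1-\nu}$.*

*Proof.* Denote by $t$ the first coordinate of a point of $\mathcal B$. On $\mathcal B$ we have $t=u+\mathcal O(1)$ and $z_j=(1+o(1))u^{1-2^{-j}}$.

(a) Put $Y=u^{a-b}y$. In the coordinates $(t,Y,z)$, the norm $\|\cdot\|_u$ is Euclidean. All these coordinates are $\mathcal O(u)$ on $\mathcal B$, because $a-b-\theta\le1$. For $j\ge1$, $c_j$ is a polynomial of degree $b+2$, while

$$c_0=u^{b-a}t^{a+1}\omega(t)Y-t^az_N/\omega(t).$$

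Here $a\le b+1$ in cases I and II, and $a=b+2$, $z_N=1$ in case III. Hence $\|\mathrm D^kc\|_u\lesssim u^{b+2-k}$ for $0\le k\le4$. Similarly, $\|\nabla\phi\|\lesssim z_N/u^2\lesssim G$ and $\|\mathrm D^k\phi\|_u\lesssim u^{-k}\le G$ for $2\le k\le4$. The bounds on $f$ follow from the Leibniz rule.

(b) Let $w_u=0$ and $\zeta=\mathrm Dc(x')w$. Then

$$2z_jw_j=t^{-b}\zeta_j+tw_{j-1}\quad(j\ge1),\qquad\omega tw_y=t^{-a}\zeta_0+w_N/\omega.$$

This triangular system has a unique solution for every $\zeta$. Starting from $w_0=0$, induction on $j$ gives $|w_j|\lesssim u^{-2^{-j}}\|\zeta\|/\mu$. Then

$$u^{a-b}|w_y|\lesssim\|\zeta\|/\mu+u^{a-b-1}|w_N|\lesssim\|\zeta\|/\mu,$$

since either $a-b\le1$ or $w_N=0$.

(c) In case I, let $v$ be the coordinate vector of $z_N$. We have

$$\partial_{z_N}f=2u^{2a}z_N(z_N^2-uz_{N-1})-u^{2a}(uy-z_N).$$

At $\xi(u)$, the factor $z_N^2-uz_{N-1}$ and its derivative along $\tau$ vanish. Its second derivative along $\tau$ is

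$$2(\tau_N^2-\tau_{N-1})=2\big((1-\theta)^2-(1-2\theta)\big)u^{-2\theta}=2\theta^2u^{-2\theta}.$$

The term $u^{2a}(uy-z_N)$ has second derivatives $\mathcal O(u^{2a})$. Therefore $\mathrm D^3f(\xi(u))[\tau,\tau,v]=4\theta^2u^{2a+1-3\theta}+\mathcal O(u^{2a})$, as required.

In cases II and III, let $v$ be $u^{-a}$ times the coordinate vector of $y$. The polynomial $\partial_yf=(1+u^{2a+2})y-u^{2a+1}z_N$ vanishes on the curve. Differentiating this identity twice gives

$$\mathrm D^2(\partial_yf)(\xi(u))[\tau,\tau]=-(1+u^{2a+2})(u^{-\theta}\omega^{-2})''+u^{2a+1}(u^{1-\theta})''=-(2\theta+o(1))u^{2a-\theta}.$$

The claim follows because $\mu=1$ and $a-\theta=1-\nu$ in both cases. □

For a point $x$ with first coordinate $u$, write $\rho=\|c(x)\|$ and $A=\mathrm Dc(x)$. Given $K\ge1$ and $U\ge1$, consider the nonempty open set

$$V=\big\{x:\ u>U,\ \ \|x-\xi(u)\|_u<1,\ \ \rho<KG/\mu\big\}.\tag{3.3}$$

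We will choose $K$ so that the iterates remain in $V$. Until $K$ is fixed, implied constants do not depend on it. The threshold $U$ is chosen last, large enough in terms of $K$ and all other parameters.

**Corollary 3.2.** *Under A1, for large $U$, every $x\in V$ satisfies*

$$\|x-\xi(u)\|_u\lesssim\rho/\mu,\qquad\|A\tau\|\lesssim\rho,\qquad\langle\nabla\phi(x),\tau\rangle=-\gamma+\mathcal O(KG^2),\qquad\|\nabla f(x)\|\ge\gamma/2.$$

*Proof.* For fixed $u$, the map $c$ is quadratic in $(y,z)$. Thus $c(x)=\mathrm Dc(x')(x-\xi(u))$, where $x'$ is the midpoint of $x$ and $\xi(u)$, and Lemma 3.1(b) gives the first bound. The next two follow from Lemma 3.1(a), since $\mathrm Dc(\xi(u))\tau=0$ and $\langle\nabla\phi(\xi(u)),\tau\rangle=-\gamma$. Finally,

$$\langle\nabla f(x),\tau\rangle=\langle\nabla\phi(x),\tau\rangle+\langle c(x),A\tau\rangle=-\gamma+\mathcal O(K^2G^2),$$

and (3.2) gives the last bound. □

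Next, we describe the admissible steps from a point of $V$. For a step $s$, write

$$r=\|s\|,\qquad h=s_u,\qquad w=s-h\tau,\qquad\ell=c(x)+As.$$

Thus $h$ measures progress along the valley, $w$ is the deviation from the tangent, and $\ell$ is the linear prediction of $c(x^+)$. We put $u^+=u+h$.

**Lemma 3.3** (Steps in the valley)**.** *Under A1, there are constants $C,\kappa_0>0$, independent of $K$, such that the following holds for large $U$. If $x\in V$, $\sigma\ge\sigma_{\min}$ and $s$ is admissible for $(x,\sigma)$, then $x^+\in\mathcal B$, $\|x^+-\xi(u^+)\|_{u^+}<1$, and*

$$\tfrac\sigma3r^3+\|\ell\|^2\le\rho^2+CGr+CKG\|s\|_u^2,\tag{3.4}$$

$$\|s\|_u\lesssim\sqrt G,\qquad\mu\|w\|_u\lesssim\rho+\|\ell\|,\tag{3.5}$$

$$\mu\|\ell\|\lesssim G+\sigma r^2,\qquad\|c(x^+)-\ell\|\lesssim\mu\|s\|_u^2.\tag{3.6}$$

*If moreover $\|w\|_u\le\kappa_0u^{-\nu}|h|$, then*

$$\|\nabla f(x^+)-\nabla T_x(s)\|\gtrsim u^{a+b+1-\nu}h^2.\tag{3.7}$$

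*Proof.* Let $B=\nabla^2\phi(x)+\sum_jc_j(x)\nabla^2c_j(x)$. As a bilinear form, it satisfies $\|B\|_u\lesssim G+\mu\rho\lesssim KG$. We have

$$\begin{aligned}T_x(s)&=\phi(x)+\langle\nabla\phi(x),s\rangle+\tfrac12\|\ell\|^2+\tfrac12\langle Bs,s\rangle,\\ \nabla T_x(s)&=\nabla\phi(x)+A^\top\ell+Bs.\end{aligned}\tag{3.8}$$

The first identity and $m_{x,\sigma}(s)\le f(x)=\phi(x)+\frac12\rho^2$ give (3.4).

Since $w_u=0$ and $Aw=\ell-c(x)-hA\tau$, Lemma 3.1(b) and Corollary 3.2 give

$$\mu\|w\|_u\lesssim\|\ell\|+\rho+\rho r.$$

In particular, $\|s\|_u\lesssim r+\rho+\|\ell\|$. We insert this in (3.4). As $KG=o(1)$, the resulting multiple of $\|\ell\|^2$ can be absorbed on the left, so that

$$r^3+\|\ell\|^2\lesssim\rho^2+Gr+KGr^2.$$

Hence $r\lesssim(KG)^{2/3}+\sqrt G+KG\lesssim\sqrt G$ for large $U$, and then $\|\ell\|\lesssim\sqrt G$. This proves (3.5). Now $x-\xi(u)$, $s$ and $\xi(u^+)-\xi(u)$ are all $o(1)$ in the norm $\|\cdot\|_u$, which proves the two claims on the location of $x^+$.

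Taylor's theorem on $\mathcal B$ gives the second bound in (3.6). For the first, use Lemma 3.1(b) to find $w'$ with $Aw'=\ell$ and $\|w'\|_u\lesssim\|\ell\|/\mu$. By (3.8) and (2.2),

$$\|\ell\|^2=\langle\nabla T_x(s)-\nabla\phi(x)-Bs,w'\rangle\lesssim\big(\sigma r^2+G+KG\|s\|_u\big)\|\ell\|/\mu.$$

This suffices, because $K\|s\|_u\le1$ for large $U$.

Finally, suppose that $\|w\|_u\le\kappa_0u^{-\nu}|h|$ with $\kappa_0\le1$, so that $\|s\|_u\lesssim|h|$. With $v$ from Lemma 3.1(c), the bounds on $\mathrm D^4f$ and $\mathrm D^3f$ give

$$\begin{aligned}\langle\nabla f(x^+)-\nabla T_x(s),v\rangle&=\int_0^1(1-t)\,\mathrm D^3f(x+ts)[s,s,v]\,\mathrm dt\\&=\tfrac12h^2\,\mathrm D^3f(\xi(u))[\tau,\tau,v]+\mathcal O(\mu^2h^2)+\mathcal O(\kappa_0\mu^2u^{1-\nu}h^2).\end{aligned}$$

The first term dominates when $\kappa_0$ is small and $U$ is large. Dividing by $\|v\|=u^{b-a}$ yields (3.7). □

We can now treat the value tests. Along the steps that the method takes, the Taylor polynomial predicts $f$ very accurately, so these tests never call for a larger $\sigma$.

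**Theorem 3.4** (Failure of the value tests)**.** *Let $0<\sigma_{\min}\le\sigma_{\max}<\infty$ and $\eta\in(0,1)$. Take $f$ and $\beta$ from one row of the following table.*

| $f$ | degree | variables | $\beta$ |
|---|---|---|---|
| $f_{0,2,0}$ | $8$ | $2$ | $0$ |
| $f_{2,1,0}$ | $6$ | $4$ | $1/7$ |
| $f_{n-2,0,0}$ | $4$ | $n\ge5$ | $-10/(3\cdot2^{n-2}+2)$ |

*There is a nonempty open set of points $x_0$ with the following property. Let $x_{k+1}=x_k+s_k$, where each $s_k$ is admissible at $x_k$ for some parameter in $[\sigma_{\min},\sigma_{\max}]$. Then every step satisfies (2.4), (2.5) and (2.6), we have $f(x_k)\to0$, and*

$$\|\nabla f(x_k)\|\ge\kappa\,(k+1)^\beta\qquad\text{for all }k\ge0,$$

*where $\kappa>0$ does not depend on $k$ or on the choice of steps.*

*Proof.* Here $b=0$ and $\mu=1$, and constants may also depend on $\sigma_{\max}$. Let $x\in V$ and let $s$ be admissible for some $\sigma\in[\sigma_{\min},\sigma_{\max}]$.

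By (3.5) and (3.6), $\|\ell\|\lesssim G$ and $\|c(x^+)\|\le C_*G$, with $C_*$ independent of $K$. Fix $K=2C_*+1$. Since $u^+=u+o(1)$, the point $x^+$ satisfies the last two conditions in (3.3). Also, $\|w\|_u\lesssim G$ by (3.5), and therefore

$$r=(1+o(1))|h|+\mathcal O(G),\qquad\langle s,\tau\rangle=(1+o(1))h+\mathcal O(G),\qquad\|s\|_u\lesssim|h|+G.$$

From (3.8) and Corollary 3.2,

$$\langle\nabla T_x(s),\tau\rangle=-\gamma+\mathcal O(G^2+G|h|).$$

By (3.2), $G^2+G|h|=o(\gamma+h^2)$. The second condition in (2.1), applied in the direction $\tau$, thus gives

$$\Big|-\gamma+\tfrac\sigma2h|h|\Big|\le\tfrac\sigma4h^2+o(\gamma+h^2).$$

For large $U$, this forces

$$h>0\qquad\text{and}\qquad\gamma\le\sigma h^2\le5\gamma.\tag{3.9}$$

In particular $u^+>U$, so $x^+\in V$. Moreover, $G/h\lesssim u^{-1/2}$, $r=(1+o(1))h$ and $\|s\|_u\lesssim r$.

To check the tests, subtract (3.8) from $f(x^+)=\phi(x^+)+\frac12\|c(x^+)\|^2$. This gives

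$$|f(x^+)-T_x(s)|\lesssim Gr^2+\big(\|c(x^+)\|+\|\ell\|\big)\|c(x^+)-\ell\|\lesssim Gr^2\lesssim u^{-1/2}r^3.$$

For large $U$, the left side is at most $\min(\frac12,1-\eta)\frac\sigma6r^3$. Together with (2.2), this proves (2.4), (2.5) and (2.6).

Since $\|w\|_u\lesssim u^{-1/2}h$ and $\nu<1/2$, the bound (3.7) applies. By (2.2) and (3.9), $\|\nabla T_x(s)\|\lesssim\gamma$, which is negligible in comparison. Hence

$$\|\nabla f(x^+)\|\gtrsim u^{a+1-\nu}\gamma\gtrsim u^{a-\nu-2\theta}.\tag{3.10}$$

Now let $x_0\in V$, and let $u_k$ be the first coordinate of $x_k$. By (3.9), $u_{k+1}-u_k$ lies between two positive multiples of $u_k^{-1/2-\theta}$. The increments of $u_k^{3/2+\theta}$ therefore lie between two positive constants, and $u_k$ has exact order $(k+1)^{1/(3/2+\theta)}$. As $x_k\in V$, it follows that $f(x_k)\to0$. For $k\ge1$, (3.10) gives the gradient bound with

$$\beta=\frac{a-\nu-2\theta}{3/2+\theta},$$

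which is the value in the table. The case $k=0$ follows from Corollary 3.2. □

Theorem 3.4 applies to the method with constant $\sigma$. It also applies to Algorithm 1 with any of the value tests: no step is rejected, so $\sigma_k\in[\sigma_{\min},\sigma_0]$ by induction. For small $\varepsilon$, these methods never stop on the first two polynomials. On the quartics they need

$$\Omega\big(\varepsilon^{-(3\cdot2^{n-2}+2)/10}\big)$$

iterations, which is $\Omega(\varepsilon^{-13/5})$ for $n=5$ and $\Omega(\varepsilon^{-5})$ for $n=6$.

The gradient test detects the error (3.7), and consequently it accepts only very short steps. The next result holds for any rule that selects $\sigma\ge\sigma_{\min}$, and whether or not other tests are imposed as well.

**Theorem 3.5** (Lower bound for the gradient test)**.** *Let $d\ge4$ be even, $n\ge5$ and $\sigma_{\min}>0$. Let $f=f_{n-2,b,b}$ with $b=(d-4)/2$, and set*

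$$q=\frac d2-\frac{d+2}{2^{n-2}+2}.$$

*There is a nonempty open set of points $x_0$ with the following property. Let $x_{k+1}=x_k+s_k$, where each $s_k$ is admissible at $x_k$ and satisfies (2.3) for some $\sigma\ge\sigma_{\min}$. Then*

$$\|\nabla f(x_k)\|\ge\kappa\,(k+1)^{-1/q}\qquad\text{for all }k\ge0,$$

*where $\kappa>0$ depends only on $f$, $\sigma_{\min}$ and $x_0$. Reaching an $\varepsilon$-stationary iterate therefore takes at least $(\kappa/\varepsilon)^q-1$ iterations.*

*Proof.* We are in case I, so $\|\cdot\|_u=\|\cdot\|$, $\nu=3\theta$ and $\theta\le1/8$. Let $x\in V$, and let $s$ be an admissible step that satisfies (2.3). Since $Kr\le1$ for large $U$, (3.4) becomes

$$\tfrac\sigma3r^3+\|\ell\|^2\le\rho^2+C_1Gr,\tag{3.11}$$

with $C_1$ independent of $K$.

*The step is short.* We claim that

$$r\lesssim K^2u^{-b-1+2\theta}.\tag{3.12}$$

If $Gr\le\rho^2$, then $r\le K^2G/\mu^2$ and the claim holds. Suppose instead that $Gr>\rho^2$. Then (3.11) gives $\sigma r^2\lesssim G$, and

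$$0\le f(x)-f(x^+)\le\phi(x)-\phi(x^+)+\tfrac12\rho^2\lesssim Gr.$$

The test (2.3) now yields

$$\|\nabla f(x^+)\|^3\le144\,\sigma\big(f(x)-f(x^+)\big)^2\lesssim G^3.$$

With (2.2), we get $\|\nabla f(x^+)-\nabla T_x(s)\|\lesssim G$. In addition, (3.6) and (3.5) give $\|w\|\lesssim KG/\mu^2$. Either the hypothesis of (3.7) fails or (3.7) holds, and accordingly

$$|h|\lesssim u^{3\theta}\|w\|\lesssim Ku^{-2b-1+2\theta}\qquad\text{or}\qquad h^2\lesssim Gu^{-2b-1+3\theta}=u^{-2b-2+2\theta}.$$

Since $r\le2|h|+\|w\|$, (3.12) holds in both cases.

*The trial point stays in the valley.* As $5\theta<1$, (3.12) implies $\mu^2r^2\le G$ for large $U$.

Suppose first that $\sigma r^2\le3(C_1+2)G$. Then (3.6) gives $\|c(x^+)\|\le C_*G/\mu$, with $C_*$ independent of $K$. We fix $K=2C_*+1$, so that $x^+$ satisfies the last condition in (3.3).

Suppose next that $\sigma r^2>3(C_1+2)G$. Then (3.11) gives $\|\ell\|^2\le\rho^2-2Gr$. By (3.6), for large $U$,

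$$\|c(x^+)\|^2\le\|\ell\|^2+\mathcal O(\rho\mu r^2+\mu^2r^4)\le\rho^2-2Gr+\mathcal O(KGr^2)\le\rho^2-Gr.$$

Between $u$ and $u^+$, the quantity $(KG/\mu)^2=K^2u^{-2-2\theta-2b}$ changes by $\mathcal O(K^2G^2r/u)$, which is at most $Gr$. So $x^+$ again satisfies the last condition in (3.3). The second condition holds by Lemma 3.3.

For the first condition, restrict $x$ to

$$X=V\cap\{f<\tfrac14U^{-2\theta}\}.$$

This set is open and contains $\xi(u)$ for large $u$. If $x\in X$, then

$$\tfrac14(u^+)^{-2\theta}\le\phi(x^+)\le f(x^+)\le f(x)<\tfrac14U^{-2\theta},$$

where the first inequality holds because $x^+\in\mathcal B$. Thus $u^+>U$ and $x^+\in X$.

*Counting the steps.* Let $x_0\in X$ and $p=b+2-2\theta=d/2-2\theta$. By (3.12), $u_{k+1}\le u_k+\mathcal O(u_k^{1-p})$. Hence $u_{k+1}^p\le u_k^p+\mathcal O(1)$, and $u_k^p\le u_0^p+\mathcal O(k)$. Corollary 3.2 and (3.2) give $\|\nabla f(x_k)\|\gtrsim u_k^{-1-2\theta}$. The result follows because $p/(1+2\theta)=q$. □

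A matching upper bound needs more than (2.3), because that test does not penalize long steps. The following example uses the freedom in (2.1) to jump between distant ridges.

**Proposition 3.6.** *Consider the polynomial of degree $16$*

$$f(u,y,z)=\big(1-(u^2+y^2)^2u^2y^2\big)^2+(u^2+y^2)z^2.$$

*For any $\sigma_0\ge\sigma_{\min}>0$, there are an initial point and a choice of admissible steps for which Algorithm 1, with the test (2.3) alone and $\varepsilon<2$, never stops.*

*Proof.* At $x=(R,0,R^{-2})$, we have $f(x)=1+R^{-2}$, $\nabla f(x)=(2R^{-3},0,2)$ and

$$\nabla^2f(x)=\begin{pmatrix}2R^{-4}&0&4R^{-1}\\0&2R^{-4}-4R^6&0\\4R^{-1}&0&2R^2\end{pmatrix}.$$

Let $R$ be large. For $\sigma\le2R^5$, take $s=(0,t,0)$ with $t=8R^6/\sigma\ge4R$. Then

$$m_{x,\sigma}(s)-f(x)=\big(R^{-4}-\tfrac23R^6\big)t^2<0,$$

$$\|\nabla m_{x,\sigma}(s)\|=\|(2R^{-3},2R^{-4}t,2)\|\le2R^6t=\tfrac\sigma4t^2.$$

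This step is admissible. It is rejected because $f(x^+)\ge(R^8-1)^2>f(x)$.

For $\sigma=4R^5$, take $s=(-R,2R,-\frac34R^{-2})$. As $R\to\infty$,

$$\frac{m_{x,\sigma}(s)-f(x)}{R^8}\to\frac{10\sqrt5}3-8<0,\qquad\frac{\nabla m_{x,\sigma}(s)}{R^7}\to(-2\sqrt5,\,4\sqrt5-8,\,0),\qquad\frac{\sigma\|s\|^2}{4R^7}\to5.$$

The limiting vector has squared norm less than $21$, so this step is admissible too. It leads to $x^+=(0,2R,(2R)^{-2})$. It is accepted, because the decrease is $\frac34R^{-2}$ while the right side of (2.3) is $\mathcal O(R^{-5/2})$.

Start from $x_0=(R,0,R^{-2})$, where $4R^5=2^i\sigma_0$ for a large integer $i$. With the steps above, the algorithm doubles $\sigma$ up to $4R^5$, moves to $x^+$, and sets $\sigma_1=2R^5=2^{-6}\cdot4(2R)^5$. Since $f$ is symmetric in $u$ and $y$, the argument repeats with $2R$ in place of $R$. Every iterate has $\partial_zf=2$. □

We conclude by imposing (2.3) and (2.4) together. Fang et al. (2026) use a pair of tests that implies both. The two inequalities combine into a descent condition similar to that of Absil et al. (2005), which bounds the length of the path. Once the iterates are confined, the argument is that of Goyens and Grapiglia (2025).

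**Theorem 3.7** (Exact exponent on polynomials)**.** *Let $d\ge4$ be even, and let Algorithm 1 accept a step when both (2.3) and (2.4) hold. For every polynomial $f$ of degree $d$ that is bounded below, every $x_0$ and every $\varepsilon\in(0,1]$, the algorithm stops after at most $C\varepsilon^{-d/2}$ trial steps, where $C$ depends only on $f$, $x_0$ and $\sigma_0$. No exponent smaller than $d/2$ is valid for all such polynomials in all dimensions, even with exact model minimization.*

*Proof.* The last claim follows from Theorem 3.5 by taking $n$ large.

For the upper bound, choose $M>0$ such that $\|\mathrm D^jf(x)\|\le MR^{d-j}$ whenever $R\ge1$, $\|x\|\le2R$ and $j\in\{1,2,3\}$. Let $\|x\|\le R$ and $\sigma\ge9MR^{d-3}$, and let $s$ be admissible, with $r=\|s\|$. The first condition in (2.1) gives

$$\tfrac\sigma6r^2\le MR^{d-1}+\tfrac12MR^{d-2}r.$$

If $r>R$, the right side is less than $\frac32MR^{d-3}r^2\le\frac\sigma6r^2$, a contradiction. Thus $r\le R$, and $\|\mathrm D^3f\|\le\sigma/2$ on the segment $[x,x^+]$. Taylor's theorem and (2.2) then give $f(x)-f(x^+)\ge\frac\sigma{12}r^3$ and $\|\nabla f(x^+)\|\le\sigma r^2$. So the step passes both tests.

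For any accepted step, the product of (2.4) to the power $1/3$ and (2.3) to the power $2/3$ is

$$f(x)-f(x^+)\ge\tfrac1{12}\|s\|\,\|\nabla f(x^+)\|.\tag{3.13}$$

Let $\Delta=f(x_0)-\inf f$, and suppose that none of $x_0,\dots,x_t$ is $\varepsilon$-stationary. Summing (3.13) shows that these points have norm at most

$$R=1+\|x_0\|+12\Delta/\varepsilon.$$

In iterations $0,\dots,t$, the parameter is therefore doubled only when it is below $9MR^{d-3}$. Hence it never exceeds $\bar\sigma=\max(\sigma_0,18MR^{d-3})$. Summing (2.3) gives $t\le12\Delta\sqrt{\bar\sigma}\,\varepsilon^{-3/2}$, so the algorithm stops at an index

$$k_\varepsilon\le1+12\Delta\sqrt{\bar\sigma}\,\varepsilon^{-3/2}.$$

Since $\sigma_{k+1}\ge2^{i_k-1}\sigma_k$, the number of trial steps is

$$\sum_{k<k_\varepsilon}(i_k+1)\le2k_\varepsilon+\log_2(\bar\sigma/\sigma_0).$$

Finally, $\bar\sigma$ is at most a constant times $\varepsilon^{-(d-3)}$, which gives the bound $C\varepsilon^{-d/2}$. □

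Proposition 3.6 relies on inexact steps. We do not know whether the test (2.3) alone ensures termination on every polynomial bounded below when the model is minimized exactly. The lower bound of Theorem 3.5 holds in either case.

## References

Absil, P.-A., Mahony, R., and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547.

Birgin, E. G., Gardenghi, J. L., Martínez, J. M., Santos, S. A., and Toint, P. L. (2017). Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Mathematical Programming*, 163:359–368.

Carmon, Y., Duchi, J. C., Hinder, O., and Sidford, A. (2020). Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120.

Cartis, C., Gould, N. I. M., and Toint, P. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6):2833–2852.

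Cartis, C., Gould, N. I. M., and Toint, P. L. (2011). Adaptive cubic regularisation methods for unconstrained optimization. Part II: Worst-case function- and derivative-evaluation complexity. *Mathematical Programming*, 130(2):295–319.

Cartis, C., Gould, N. I. M., and Toint, P. L. (2013). A note about the complexity of minimizing Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3).

Dai, Y.-H. (2013). A perfect example for the BFGS method. *Mathematical Programming*, 138:501–530.

Fang, S., Marumo, N., and Takeda, A. (2026). Parameter-free cubic-regularized Newton method: Sharp complexity and generalized smoothness. arXiv:2607.10741.

Goyens, F. and Grapiglia, G. N. (2025). On the convergence and complexity of the cubic Newton method. Preprint, UCLouvain.

Grapiglia, G. N. and Nesterov, Y. (2017). Regularized Newton methods for minimizing functions with Hölder continuous Hessians. *SIAM Journal on Optimization*, 27(1):478–506.

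Jarre, F. (2013). On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, 28(3).

Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38:213–221.

Nesterov, Y. and Polyak, B. (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1):177–205.

Varner, C. and Patel, V. (2024). The challenges of optimization for data science. arXiv:2404.09810.
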